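# Tight Limits on Learning Partially Invariant Features via Meta-Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial invariance (P-IRM) learns a feature whose weight drifts by running Invariant Risk Minimization on the environments that meta-information marks as close to a reference. In the linear model of Choraria et al. (2023), we determine up to absolute constants how many environments the best possible learner needs, for any finite-valued, per-environment meta-information. The result concerns population data in dimension at least six and worst-case spurious features. It assumes that any $m$ environments, together with the reference, lie in linear general position.

Suppose the meta-information is the Hamming distance to the reference, the weight of interest takes $k$ values, and $n$ other weights take $q>k$ values each. Then polynomially many environments suffice if $k=2$. If $k\ge3$, every learner needs exponentially many in $n$, and we find the exact exponent. A weighted vote attains these limits, while P-IRM does not. For $k=3$, $q=6$ and polynomially growing $m$, the optimum is about $1.045^n$ and P-IRM needs $6^{(1-o(1))n}$.

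## 1 Introduction

A model trained on one distribution may rely on correlations that vanish in the next. Invariant Risk Minimization (IRM) guards against this by keeping only features whose relation to the label is the same in all training environments (Arjovsky et al. 2019). Under concept drift, this rule also removes useful causal features.

Choraria, Ferwana, Mani and Varshney (2023) proposed P-IRM to keep such features. An oracle reports which environments have weights within a given Hamming distance of a reference environment, and IRM is run on that partition. Their guarantee has two costs. Nearby environments are rare, so many must be sampled. In addition, every selected environment must share the reference weight, which becomes unlikely as the partition grows. Their analysis leaves open whether these costs belong to the method or to the problem.

We answer this question with lower bounds that hold for all learners, and with matching upper bounds for population data. All bounds are worst-case over spurious features, in dimension $d\ge 6$.

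- Up to a factor of two, the minimax error is the probability that the set of environments sharing the reference weight falls outside the best *intersecting family* (Theorem 1). If general position is assumed only for the selected partition, as in the original guarantee, no learner improves the error of P-IRM by more than a factor of two.
- Suppose general position is assumed for every partition of size $m$. Let $\pi$ be the probability, given its own meta-information, that an environment shares the reference weight, and put $\eta=(2\pi-1)_+$. The number of environments needed for error $\varepsilon\le 1/4$ is then (Theorem 2)
$$\Theta\left(1\Big/\,\mathbb E\,\frac{\eta^2}{m\eta+\log(1/\varepsilon)}\right).$$
- For Hamming distances to the reference, this number is polynomial for a two-valued weight and exponential otherwise (Theorem 3). Distances between all pairs of environments remove the exponential cost (Proposition 1).

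Sec. 2 reviews earlier work and Sec. 3 states the results. Sec. 4 compares the rates numerically, and Sec. 5 discusses limitations. Proofs are in the Appendix.

## 2 Related Work

Most bounds on the number of environments assume a mechanism shared by all of them. Arjovsky et al. (2019) introduced linear general position and showed by a dimension count that it holds generically. Rosenfeld, Ravikumar and Risteski (2021) showed that IRM can need a number of environments linear in the spurious dimension. Other algorithms need fewer under further distributional assumptions (Chen et al. 2022; Wang et al. 2022). Recent lower bounds concern computation or the number of samples (Gu et al. 2025; Zhou et al. 2026; Kostin et al. 2026).

Lin et al. (2022) use auxiliary information to infer environment labels, and Goddard and Xiang (2026) study a different notion of partial invariance based on unlabeled test data. For the problem treated here, the closest result is Theorem 2 of Choraria et al. (2023), an upper bound. We know of no published lower bound for it.

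Voting among sources that may be invalid is an established idea. Kang et al. (2016) identify a causal effect when most instruments are valid. Peters, Bühlmann and Meinshausen (2016, Sec. 6.2) allow the target mechanism to change in a few unknown environments. In our setting, valid environments form only a $1/k$ fraction, and a majority has to be produced from meta-information.

Intersecting families of large probability are studied in combinatorics (Ahlswede and Khachatrian 1997; Filmus 2016) and as quorum systems (Amir and Wool 1998; Malkhi and Reiter 1998). The roles of weighted voting and of the threshold $1/2$ are classical there. We show that partial invariance is equivalent to this extremal problem, up to a factor of two in the error, and we derive the resulting rates. The proofs borrow Le Cam's two-point method (see Tsybakov 2009) and the packing argument for weighted vertex cover (Bar-Yehuda and Even 1981). The capped vote weights are in the spirit of Huber (1965).

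## 3 Theory

**Notation:** We write $[N]=\{1,\dots,N\}$ and $t_+=\max(t,0)$. Logarithms are natural, and $\mathrm{KL}(p\|p')$ is the divergence between Bernoulli laws.

### 3.1 Model

We use the model of Choraria et al. (2023). There is a reference environment $e=0$ and there are sampled environments $e\in[N]$. In each one, the causal features $x_1,\dots,x_c$ are independent, centered and of unit variance, and
$$y=\sum_{j=1}^c w_j^e x_j+\sigma(e)\,\xi ,$$
where $\xi$ is an independent standard normal variable.

The weight $w_1^e=w_{inv}$ is constant. For $e\in[N]$ and $j\ge2$, the weights $w_j^e$ are independent and uniform on finite sets $A_j$. The reference weights $w_j^0\in A_j$ are fixed. The feature of interest is $x_2$, and we put
$$w^e=w_2^e,\qquad a=w^0\ne0,\qquad k=|A_2|\ge2,\qquad n=c-2 .$$
Environment $e$ *matches* if $w^e=a$. Let $G\subseteq[N]$ be the set of matching environments.

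The observed input is $X=S(x_1,\dots,x_c,Z)\in\mathbb R^d$, where $S$ is a fixed linear map. The spurious features $Z$ have finite variance and may be arbitrarily correlated with the other variables, differently in each environment. There is a $2\times d$ matrix $T$ with $TX=(x_1,x_2)$. The goal is to recover the partially invariant predictor
$$\beta=T^\top(w_{inv},a).$$

*Meta-information* is a finite-valued random variable $s$ whose joint law with the weights is known. It is *local* if $s=(s^1,\dots,s^N)$ and the pairs $(W^e,s^e)$ are i.i.d., where $W^e=(w^e_j)_j$. Two local examples are the distance $D^e=\|W^e-W^0\|_0$ and the original oracle $\omega(e)=\mathbf 1[D^e\le\delta]$.

A *learner* sees $s$ and the exact law of $(X,y)$ in every environment. It knows $W^0$ and the sets $A_j$, and it may be randomized. An *instance* consists of $S$, $T$ and a possibly randomized rule that chooses the laws of the environments, subject to the model, from the sampled weights and $s$.

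### 3.2 Invariance and General Position

Let $r=y-w_{inv}x_1-w^ex_2$. In environment $e$, put
$$\Sigma_e=\mathbb E[XX^\top],\qquad b_e=\mathbb E[Xy],\qquad h_e=\mathbb E[Xr].$$
A set $Q$ of environments is in *general position* if $|Q|>3d/2-2$ and
$$\dim\operatorname{span}\{\Sigma_eu-h_e:e\in Q\}>d-2\qquad\text{for all }u\neq0 .$$
This is linear general position of degree two, the rank of the desired representation.

**Remark 1:** Degree two is the strongest form available in this model. Degree one would require the span to be $\mathbb R^d$, but $T(\Sigma_eT^\top z-h_e)=z$ for all $e$. Degree two also forces the other causal features to be hidden. If $u^\top X$ were a fixed nonzero combination of $x_3,\dots,x_c$, all the vectors $\Sigma_eu-h_e$ would lie in $\ker T$.

A *partition* is a set $P\subseteq[N]$ with $|P|>3d/2-3$. As in P-IRM, it is always used together with the reference. A *promise* is a family $\mathcal D$ of partitions, which may depend on $s$.

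**Assumption 1 (Diversity).** *Almost surely, $P\cup\{0\}$ is in general position for every $P\in\mathcal D$.*

The original guarantee makes the *single promise* $\mathcal D=\{P\}$, where $P$ is the selected partition. The stronger *uniform promise* $\mathcal D_m$ consists of all $m$-element subsets of $[N]$, for an integer $m>3d/2-3$. Let $\operatorname{err}(N)$ be the minimax probability of failing to output $\beta$, over instances satisfying Assumption 1.

A *candidate* is a pair $(U,v)$, where $U\subseteq\mathbb R^d$ is a two-dimensional subspace and $v\in U$. It stands for a rank-two representation together with a predictor. It *fits* $e$ if $\Sigma_ev-b_e\perp U$, which is the IRM constraint in that environment. We consider only candidates that fit the reference, and write $H(U,v)$ for the set of $e\in[N]$ that they fit. The next lemma adapts the argument of Arjovsky et al. (2019, Theorem 9).

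**Lemma 1.** *The candidate $(\operatorname{row}T,\beta)$ has $H=G$. Under Assumption 1, if $H(U,v)\cap G$ contains a member of $\mathcal D$, then $v=\beta$.*

Thus rank-two P-IRM succeeds on a promised partition $P$ whenever $P\subseteq G$. The following example shows what can go wrong for any method.

**Example 1.** Let $X=(x_1,x_2,z)$ be standard normal, and let the spurious feature $z$ have covariance $\bar w^e$ with $y$, where $\bar w^0=a$. Regression on $(x_1,x_2)$ agrees with the reference on $G$. Regression on $(x_1,z)$ agrees with it on $G'=\{e\in[N]:\bar w^e=a\}$. If the sequences $(w^e)$ and $(\bar w^e)$ are exchangeable given $s$, no learner can tell which feature is causal.

We call $z$ a *decoy*. The main step in our lower bounds is to show that general position fails to exclude a decoy unless $G\cap G'$ contains a promised partition.

### 3.3 Partitioning and Voting

A family $\mathcal F$ of subsets of $[N]$ is *$\mathcal D$-intersecting* if the intersection of any two of its members, equal or not, contains a member of $\mathcal D$. Define
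$$\iota=\mathbb E\Big[\max_{\mathcal F}\ \Pr(G\in\mathcal F\mid s)\Big],$$
where the maximum is over $\mathcal D$-intersecting families.

**Theorem 1.** *Let $d\ge6$. For every meta-information and every promise,*
$$\tfrac12(1-\iota)\le\operatorname{err}(N)\le1-\iota .$$
*The lower bound also holds for prediction. For any learner that outputs a function $f:\mathbb R^d\to\mathbb R$, there are an instance and a matching test environment in which, with probability at least $(1-\iota)/2$, the squared risk of $f$ exceeds that of $\beta$ by at least $a^2/2$.*

The proof, in the Appendix, pairs each possible set $G$ with a decoy set $G'$ and realizes the pair by Gaussian environments. For scale, discarding $x_2$ altogether costs exactly $a^2$ in risk.

Under the single promise, the best family is $\{G:G\supseteq P\}$, so $\iota=\Pr(P\subseteq G)$. The demand that every selected environment match is therefore unavoidable under the original hypothesis. Under the uniform promise, much better families exist. Let $N^*$ be the least $N$ with $\operatorname{err}(N)\le\varepsilon$.

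**Theorem 2.** *Let $d\ge6$, and assume local meta-information and the uniform promise $\mathcal D_m$. For $0<\varepsilon\le1/4$, put $\ell=\log(1/\varepsilon)$ and*
$$\pi_e=\Pr(e\in G\mid s^e),\qquad \eta_e=(2\pi_e-1)_+,\qquad \kappa=\mathbb E\,\frac{\eta_e^2}{m\eta_e+\ell}.$$
*If $\kappa=0$, then $\operatorname{err}(N)\ge1/2$ for every $N$. Otherwise*
$$\frac1{80\kappa}<N^*\le\Big\lceil\frac6\kappa\Big\rceil .$$
*If $\varepsilon$ and the law of $\eta_e$ are fixed, with $\mathbb E\eta_e>0$, then $N^*=(1+o(1))\,m/\mathbb E\eta_e$ as $m\to\infty$.*

The upper bound is attained by a vote. Environment $e$ receives weight $\eta_e/(m\eta_e+\ell)$. It votes for a candidate that fits it and against one that does not. The learner outputs the predictor of any candidate whose margin is at least one.

An environment with $\pi_e\le1/2$ contributes nothing to $\kappa$. In particular, meta-information whose likelihood ratio for a match never exceeds $k-1$ cannot bring the error below $1/2$, however many environments are sampled.

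**Remark 2:** Part of the lower bound needs no coordination between environments. Even on instances whose sampled environments are i.i.d., the minimax error exceeds $\varepsilon$ for $N\le \ell/(40\,\mathbb E\eta_e^2)$.

**Remark 3:** Our promises cover sets that contain the reference. With finite $A_2$, the hard instances can violate general position on other sets, because weights repeat. Suppose instead that each non-matching $w^e$ is drawn from a bounded atomless law. Then Theorems 2 and 3(a,b) hold even when *every* set of $m+1$ environments is promised to be in general position.

### 3.4 The Distance Oracle

Fix $q>k\ge2$ and let $|A_j|=q$ for $j\ge3$. In this subsection, $\asymp$ and $O(\cdot)$ hide constants depending only on $k$ and $q$. Define
$$\theta=\frac{k-1}{q+k-2},\qquad I=\mathrm{KL}(\theta\,\|\,1/q)=\theta\log(k-1)-\log\frac{q+k-2}{q}.$$
Note that $I>0$ exactly when $k\ge3$.

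**Theorem 3.** *Assume the setting of Theorem 2, with $n$ sufficiently large in terms of $k$ and $q$.*

*(a) If $s^e=\omega(e)$ with $0\le\delta<n/2$, then*
$$N^*\asymp\frac{m+\ell}{\Pr(\omega(e)=1)} .$$

*(b) If $s^e=D^e$, then*
$$N^*\asymp\begin{cases}m\sqrt n+n\ell,&k=2,\\ n^{3/2}(m+n\ell)\exp(nI),&k\ge3.\end{cases}$$

*(c) Let a partition of at least $m$ environments be chosen from $(D^e)_e$ by any rule. If P-IRM, with its constraint imposed exactly on that partition, outputs $\beta$ with probability at least $1/2$, then $N\ge q^{(1-o(1))n}$ as $\min(m,n)\to\infty$. If the uniform promise is replaced by the single promise for that partition, the same bound holds for every learner with worst-case error at most $1/4$.*

Choraria et al. sample on the order of $m\ell/\gamma$ environments, where $\gamma$ is a lower estimate of $\Pr(\omega(e)=1)$. Part (a) shows that no learner using their oracle avoids the reciprocal of this probability. It also shows that, under the uniform promise, the product $m\ell$ improves to the sum $m+\ell$ and no further.

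Up to polynomial factors, $\Pr(\omega(e)=1)$ equals $\exp(-n\,\mathrm{KL}(\delta/n\,\|\,1-1/q))$. Their printed $\gamma$ has, in our notation, $1/q$ as the second argument. We read this as a misprint, since the Bernoulli variables in their proof have mean $1-1/q$.

Part (b) lets the learner see the distances themselves, so its lower bound covers every choice of radius. An environment is more likely than not to match exactly when it agrees with the reference on more than a fraction $\theta$ of the drifting weights. For $k=2$ this is a typical event. For $k\ge3$ it is a large deviation.

The exponential cost comes from measuring every distance from the same environment.

**Proposition 1.** *Suppose $s$ lists $\|W^e-W^f\|_0$ for all pairs $e,f\in\{0,\dots,N\}$, and let $0<\varepsilon\le1/4$. From $N=O(m+n^2\log(m/\varepsilon))$ environments, one can select $m$ matching environments with probability at least $1-\varepsilon$, using $s$ alone. Under the uniform promise, rank-two P-IRM on this partition then outputs $\beta$.*

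## 4 Numerical Comparison

Table 1 evaluates the formulas of Theorem 3; no simulation is involved. Each entry is the base $B$ of a growth rate $B^{n}\exp(o(n))$, for fixed $\varepsilon$ and for $m\to\infty$ polynomially in $n$. The oracle column uses the largest radius allowed in the original analysis, $\delta\approx n/2$, where the base is $q/(2\sqrt{q-1})$.

| $(k,q)$ | P-IRM (lower bound) | Best learner given $\omega(e)$ | Best learner given $D^e$ |
|---|---|---|---|
| (2, 4) | 4 | 1.155 | 1 (polynomial) |
| (3, 6) | 6 | 1.342 | 1.045 |
| (5, 10) | 10 | 1.667 | 1.178 |
| (10, 20) | 20 | 2.294 | 1.447 |

*Table 1: Growth of the required number of environments under the uniform promise.*

## 5 Discussion

The two costs of P-IRM have different origins. The need for a fully matching partition comes from assuming diversity of that partition alone, and voting removes it under the uniform promise. For weights with three or more values, the exponential cost of distances to a single reference remains for every learner.

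Our lower bounds also hold with finite samples, since a learner that knows the laws can simulate samples. Our upper bounds use exact moments and a search over rank-two candidates, and we do not claim that they are computationally efficient or stable under sampling error. The hard instances use adversarial spurious features, as the model allows, and a distributional assumption on those features could lower the cost. Finite-sample voting rules and the exact cost with pairwise distances are natural next questions.

## Appendix: Proofs

### Proof of Lemma 1

We have $T\Sigma_eT^\top=I_2$ and $Tb_e=(w_{inv},w^e)$. Hence
$$T(\Sigma_e\beta-b_e)=(0,\,a-w^e),\tag{1}$$
which proves the first claim.

Now let $P\in\mathcal D$ lie in $H(U,v)\cap G$. For $e\in P\cup\{0\}$ we have $b_e=\Sigma_e\beta+h_e$, so
$$\Sigma_e(v-\beta)-h_e=\Sigma_ev-b_e\in U^\perp .$$
Since $\dim U^\perp=d-2$, general position forces $v=\beta$. ∎

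### The Decoy Construction

Fix the causal weights, and fix decoy weights $\bar w^0,\dots,\bar w^N$ from a given bounded range. For each $e$, let $E_e$ be a symmetric $d\times d$ matrix that vanishes at positions $(1,1)$, $(2,2)$, $(3,3)$, $(1,2)$ and $(1,3)$. Its other entries on or above the diagonal, and the entries of a vector $z_e\in\mathbb R^{d-3}$, are independent and uniform on $[-\frac1{2d},\frac1{2d}]$. Denote these free entries by $\Lambda_e$, drawn independently for each $e$.

Let $(X,y)$ be centered Gaussian with
$$\Sigma_e=I_d+E_e,\qquad b_e=(w_{inv},\,w^e,\,\bar w^e,\,z_e),\qquad \operatorname{Var}y=V .\tag{2}$$
Here $V$ is a constant larger than every possible value of $2\|b_e\|^2$ and of $\|W^e\|^2$. Since $\Sigma_e\succeq I_d/2$, the joint covariance is positive definite.

This law belongs to the model, with $T$ selecting the first two coordinates. Indeed, $X_1$, $X_2$ and $r=y-w_{inv}X_1-w^eX_2$ are independent Gaussians with variances $1$, $1$ and $V-w_{inv}^2-(w^e)^2$. The model gives $(x_1,x_2,r)$ the same law if the causal features are standard normal and $\sigma(e)^2=V-\|W^e\|^2$. We then draw $Z=(X_3,\dots,X_d)$ from its conditional law given $(x_1,x_2,r)$.

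The construction has a symmetry. Exchanging $X_2$ and $X_3$ has the same effect, in distribution over $\Lambda_e$, as exchanging $w^e$ and $\bar w^e$.

**Lemma 2.** *Let $d\ge6$. Almost surely, every set $Q$ with $|Q|>3d/2-2$ on which $(w^e,\bar w^e)$ is not constant is in general position.*

*Proof.* We use a standard dimension count. Let $F(t,\Lambda)\in\mathbb R^K$ be smooth, with $t$ in an open subset of $\mathbb R^p$ and $p<K$. Suppose that $F(t,\cdot)$ is affine and onto for each $t$. Then $F^{-1}(0)$ is a manifold of dimension $\dim\Lambda+p-K<\dim\Lambda$, so its projection to the $\Lambda$ coordinates is null. Thus, for almost every $\Lambda$, the equation $F(t,\Lambda)=0$ has no solution $t$.

There are finitely many sets $Q$, so fix one. Put $\beta_e=(w_{inv},w^e,0,\dots,0)$ and
$$g_e(u)=\Sigma_eu-h_e=\Sigma_e(u+\beta_e)-b_e .$$
This is affine in $\Lambda_e$. Write $u=(u_1,u_2,u_3,u_*)$. We must exclude any $u\ne0$ for which the matrix with columns $g_e(u)$, $e\in Q$, has rank at most $d-2$.

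*Case 1: $u_*\ne0$.* The map $\Lambda_e\mapsto g_e(u)$ is onto $\mathbb R^d$. The upper right $3\times(d-3)$ block of $E_e$ controls the first three coordinates, and $z_e$ then controls the rest.

If the rank is at most $d-2$, some $2\times d$ matrix $\Psi$ with an identity submatrix of order two satisfies $\Psi g_e(u)=0$ for all $e\in Q$. For each position of that submatrix, these are $2|Q|$ equations in the $d+2(d-2)$ parameters $(u,\Psi)$. Since $2|Q|>3d-4$, there is almost surely no solution.

*Case 2: $u_*=0$.* Let $\rho_e=(E_e)_{23}$ and $\zeta_e=w^e\rho_e-\bar w^e$, and view $\rho,\zeta$ as vectors indexed by $Q$.

First, the vectors $\mathbf 1,\rho,\zeta$ are almost surely linearly independent. The point $(\rho_e,\zeta_e)$ lies on the line $t\mapsto w^et-\bar w^e$, and two of these lines differ. Choose distinct points on those two lines with the same abscissa, and a point for a third index with a different abscissa. These three points are not collinear. Hence one $3\times3$ minor of $(\mathbf 1,\rho,\zeta)$ is a nonzero polynomial in $\rho$.

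The first three rows of the matrix with columns $g_e(u)$ are
$$R_1=u_1\mathbf 1,\qquad R_2=u_2\mathbf 1+u_3\rho,\qquad R_3=u_3\mathbf 1+u_2\rho+\zeta .$$
For $u\ne0$, some $R_i$ with $i\in\{1,2\}$ is a nonzero vector in $\operatorname{span}(\mathbf 1,\rho)$, while $R_3$ lies outside that span.

If the rank is at most $d-2$, the $d-1$ rows $R_i,R_3,R_4,\dots,R_d$ are dependent. Since $R_i$ and $R_3$ are independent, some $R_j$ with $j\ge4$ has a nonzero coefficient, which we scale to one. For fixed $i$ and $j$, this gives $|Q|$ equations in $d+1$ parameters: three for $u$ and $d-2$ for the other coefficients. The equation for $e$ involves only $\Lambda_e$ and has coefficient $-1$ on an entry of $z_e$, so the affine map is onto. Finally, $|Q|>3d/2-2\ge d+1$. There is again almost surely no solution. ∎

Say that $G$ and $G'$ *conflict* if $G\cap G'$ contains no member of $\mathcal D$. Let $\mu_s$ be the law of $G$ given $s$.

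**Lemma 3.** *Let $d\ge6$. For each $s$, let $\nu_s$ be a symmetric nonnegative measure on ordered conflicting pairs, with $\sum_{G'}\nu_s(G,G')\le\mu_s(G)$ for all $G$. Let $t$ be its total mass, averaged over $s$. Then $\operatorname{err}(N)\ge t/2$. The prediction statement of Theorem 1 also holds, with probability at least $t/2$.*

*Proof.* We define a first instance. Set $\bar w^0=a$. Given $s$ and the weights, select $G'$ with probability $\nu_s(G,G')/\mu_s(G)$.

- If a set $G'$ is selected, call the outcome *paired*. Draw $(\bar w^e)_{e\in[N]}$ afresh from the law of $(w^e)_{e\in[N]}$, conditioned on $s$ and on the matching set being $G'$.
- With the remaining probability, put $\bar w^e=a+1/e$ for $e\in[N]$.

Then generate the environments by (2).

In both cases, every $P\in\mathcal D$ contains an $e$ with $(w^e,\bar w^e)\ne(a,a)$, whereas the reference has the pair $(a,a)$. Lemma 2 therefore gives Assumption 1.

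The second instance is the first with coordinates $X_2$ and $X_3$ exchanged. It also satisfies Assumption 1. The two targets are
$$\beta^{(1)}=(w_{inv},a,0,0,\dots,0),\qquad \beta^{(2)}=(w_{inv},0,a,0,\dots,0).$$

The paired event has probability $t$. On that event, the law of $(s,w,\bar w)$ is unchanged by exchanging $w$ and $\bar w$, because $\nu_s$ is symmetric. By the symmetry of (2), the learner's input then has the same law in both instances. The targets differ, so the two error probabilities sum to at least $t$.

For prediction, take a matching test environment with $X\sim N(0,I_d)$ and with $Z$ independent of all other variables. In instance $i$, the excess risk of $f$ is $\mathbb E\,(f(X)-\beta^{(i)\top}X)^2$. The two linear functions are at $L^2$ distance $\sqrt2\,|a|$. Hence no $f$ has excess risk below $a^2/2$ in both instances, and the same argument applies. ∎

### Proof of Theorem 1

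*Upper bound.* Given $s$, choose an optimal family $\mathcal F$. Output $v$ for any candidate with $H(U,v)\in\mathcal F$. If $G\in\mathcal F$, such a candidate exists by Lemma 1. For every such candidate, $H(U,v)\cap G$ contains a member of $\mathcal D$, so $v=\beta$.

*Lower bound.* For each $s$, choose a measure $\nu_s$ of largest mass among those allowed in Lemma 3. It exists by compactness. Let
$$\mathcal F=\Big\{G:\sum_{G'}\nu_s(G,G')<\mu_s(G)\Big\}.$$
If two members of $\mathcal F$, possibly equal, were in conflict, we could add a small mass at $(G,G')$ and $(G',G)$. So $\mathcal F$ is $\mathcal D$-intersecting. Outside $\mathcal F$ the marginal constraint is tight, so $\nu_s$ has mass at least $1-\mu_s(\mathcal F)$. Averaging gives $t\ge1-\iota$, and Lemma 3 finishes the proof. ∎

### Proof of Theorem 2

We omit the subscript $e$ inside expectations.

*Upper bound.* Put $\lambda_e=\eta_e/(m\eta_e+\ell)$ and $\lambda(H)=\sum_{e\in H}\lambda_e$. Define
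$$\mathcal F=\{H:\lambda(H)-\lambda([N]\setminus H)\ge1\}.$$
Adding the inequalities for $H,H'\in\mathcal F$ gives $\lambda(H\cap H')\ge1$. Since $\lambda_e\le1/m$, we get $|H\cap H'|\ge m$. Thus $\mathcal F$ is $\mathcal D_m$-intersecting.

Let $Y_e=\lambda_e(2\cdot\mathbf 1[e\in G]-1)$. These variables are i.i.d. with mean $\kappa$. Since $\lambda_e\le\eta_e/\ell$, we have $|Y_e|\le1/\ell$ and $\mathbb EY^2\le\kappa/\ell$. The inequality $\exp(-x)\le1-x+x^2$ for $|x|\le1$ gives
$$\mathbb E\exp(-\ell Y/2)\le1-\ell\kappa/4 .$$
By Markov's inequality, for $N\kappa\ge6$,
$$\Pr(G\notin\mathcal F)=\Pr\Big(\sum_eY_e<1\Big)\le\exp\Big(\frac\ell2-\frac{N\ell\kappa}4\Big)\le\varepsilon .$$
Now apply Theorem 1.

*Lower bound.* Call $e$ *weak* if $0<\eta_e\le\ell/m$ and *strong* if $\eta_e>\ell/m$. Given $s$, draw the pairs $(\mathbf 1[e\in G],\mathbf 1[e\in G'])$ independently, with these probabilities:

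| | $(1,0)$ | $(0,1)$ | $(1,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $\eta_e=0$ | $\pi_e$ | $\pi_e$ | $0$ | $1-2\pi_e$ |
| weak | $\pi_e$ | $1-\pi_e$ | $0$ | $0$ |
| strong | $1-\pi_e$ | $1-\pi_e$ | $\eta_e$ | $0$ |

In each row, $e\in G$ with probability $\pi_e$. Let $\Gamma$ be the law of $(s,G,G')$, and let $\Gamma'$ be the law of $(s,G',G)$. Let $\mathcal C$ be the conflict event $|G\cap G'|<m$. The measure $\min(\Gamma,\Gamma')$, restricted to $\mathcal C$ and divided by the probability of $s$, satisfies the conditions of Lemma 3. Hence
$$t:=\sum_{\mathcal C}\min(\Gamma,\Gamma')\le2\operatorname{err}(N).$$
If $\kappa=0$, only the first row occurs and $t=1$.

Suppose now that $0<N\kappa\le1/80$. From the definition of $\kappa$,
$$\mathbb E[\eta^2;\text{weak}]\le2\ell\kappa,\qquad \mathbb E[\eta;\text{strong}]\le2m\kappa .$$
The measure $\sqrt{\Gamma\Gamma'}$ is a product over environments. Each factor has mass
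$$M=1-\mathbb E\big[1-\sqrt{1-\eta^2};\text{weak}\big]\ge1-\mathbb E[\eta^2;\text{weak}].$$
Since $\mathbb E\eta^2\le\mathbb E\pi=1/k\le1/2$, we have both $M\ge1/2$ and $M\ge\exp(-4\ell\kappa)$.

After normalizing $\sqrt{\Gamma\Gamma'}$ to a probability measure, the mean of $|G\cap G'|$ is
$$N\,\mathbb E[\eta;\text{strong}]/M\le4mN\kappa\le m/20 .$$
So $\mathcal C$ has normalized mass at least $0.95$. By Cauchy–Schwarz,
$$t(2-t)\ge\Big(\sum_{\mathcal C}\sqrt{\Gamma\Gamma'}\Big)^2\ge0.95^2M^{2N}\ge0.9\,\varepsilon^{1/10}.$$
If $\operatorname{err}(N)\le\varepsilon$, then $t\le2\varepsilon$, and so $t(2-t)\le4\varepsilon(1-\varepsilon)$. For $\varepsilon\le1/4$ this yields
$$0.9\le4\varepsilon^{9/10}(1-\varepsilon)\le3\cdot4^{-9/10}<0.87,\tag{3}$$
a contradiction.

*The limit $m\to\infty$.* Fix $\tau>0$. For $N\ge(1+\tau)m/\mathbb E\eta$, use the vote with $\lambda_e=\mathbf 1[\eta_e>0]/m$. Its error tends to zero by the law of large numbers. For $N\le(1-\tau)m/\mathbb E\eta$, use the last row of the table whenever $\eta_e>0$. Then $\Gamma=\Gamma'$ and $t=\Pr(\mathrm{Bin}(N,\mathbb E\eta)<m)$, which tends to one uniformly over these $N$. ∎

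### Proofs of Remarks 2 and 3

For Remark 2, use the middle row of the table whenever $\eta_e>0$, so that $G\cap G'$ is always empty. Independently for each $e$, draw $\mathbf 1[e\in G']$ from the table, conditionally on $s^e$ and $\mathbf 1[e\in G]$. Then draw $\bar w^e$ from the law of $w^e$ given $s^e$ and that match status. If a non-match is impossible given $s^e$, use a fixed value other than $a$ for it.

The environments (2) are now i.i.d. and satisfy Assumption 1 by Lemma 2. The inputs in the two instances are the images of $\Gamma$ and $\Gamma'$ under one Markov kernel. So the two errors sum to at least $t=\sum\min(\Gamma,\Gamma')$. As above, $t(2-t)\ge\exp(-4N\,\mathbb E\eta^2)\ge\varepsilon^{1/10}$, and (3) applies.

For Remark 3, the proofs use only the joint law of $(s,G)$ and the boundedness of the weights. In Lemma 3, the values $w^e\ne a$ are now almost surely distinct, and so are the values $\bar w^e\neq a$. A set of $m+1$ environments with constant $(w^e,\bar w^e)$ would therefore have the pair $(a,a)$ throughout. At most $m$ environments, including the reference, have that pair. So Lemma 2 covers every set of size $m+1$. ∎

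### Proof of Theorem 3

Let $n'=n+1$. For one environment, let $D$ be its distance to the reference and put $J=n'-D$. Then $J$ is the match indicator plus an independent $\mathrm{Bin}(n,1/q)$ variable. Given the distance, Bayes' rule gives
$$\pi=\frac{(q-1)J}{(q-1)J+(k-1)D},\qquad \eta=\frac{(q+k-2)(J-\theta n')_+}{(q-1)J+(k-1)D}.\tag{4}$$

**(a)** If $\omega=1$, then $J>D$. Averaging (4), the match probability given $\omega=1$ is at least $(q-1)/(q+k-2)>1/2$. The overall match probability is $1/k\le1/2$, so given $\omega=0$ it is below $1/2$. For this oracle, therefore, $\eta\asymp\mathbf 1[\omega=1]$ and $\kappa\asymp\Pr(\omega=1)/(m+\ell)$. Apply Theorem 2.

**(b)** Put $t=(J-\theta n')_+$ and $\varphi(t)=t^2/(mt+n\ell)$. By (4), $\eta\asymp t/n$, so $\kappa\asymp\mathbb E\varphi(t)/n$. The function $\varphi(t)/t$ increases and $\varphi(t)/t^2$ decreases. Hence, for every $L>0$,
$$\varphi(L)\Pr(t\ge L)\le\mathbb E\varphi(t)\le\varphi(L)\,\mathbb E\big[t/L+t^2/L^2\big].\tag{5}$$
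Let $B(j)=\Pr(\mathrm{Bin}(n',1/q)=j)$. The laws $\mathrm{Bern}(1/k)$ and $\mathrm{Bern}(1/q)$ are within constant factors of each other, so $\Pr(J=j)\asymp B(j)$.

If $k=2$, then $\theta=1/q$. Take $L=\sqrt n$. We have $\mathbb Et^2=O(n)$, and $\Pr(t\ge\sqrt n)\asymp1$ by the central limit theorem. So (5) gives $\kappa\asymp1/(m\sqrt n+n\ell)$.

If $k\ge3$, then for $\theta n'\le j\le n'$,
$$\frac{B(j+1)}{B(j)}=\frac{n'-j}{(j+1)(q-1)}\le\frac{1-\theta}{\theta(q-1)}=\frac1{k-1}\le\frac12 .$$
Stirling's formula gives $B(j)\asymp n^{-1/2}\exp(-nI)$ when $|j-\theta n'|\le2$. Both $\Pr(t\ge1)$ and $\mathbb E[t+t^2]$ are therefore of order $n^{-1/2}\exp(-nI)$. Taking $L=1$ in (5),
$$\kappa\asymp\frac{\exp(-nI)}{n^{3/2}(m+n\ell)} .$$
In both cases, Theorem 2 gives the claim.

**(c)** The IRM constraint, at any rank and also in its gradient form, requires the risk in each $e\in P$ to be stationary under rescaling of the predictor. By (1), for the predictor $\beta$ this reads
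$$\beta^\top(\Sigma_e\beta-b_e)=a(a-w^e)=0 .$$
So P-IRM can output $\beta$ only if $P\subseteq G$, and success probability $1/2$ requires $\Pr(P\subseteq G)\ge1/2$. Under the single promise, Theorem 1 gives the same inequality for any learner with error at most $1/4$.

Thus $\mathbb E\prod_{e\in P}\pi_e\ge1/2$, and the product is at least $1/4$ with probability at least $1/3$. On that event, some $e$ has $\pi_e\ge4^{-1/m}$. By (4),
$$\frac{D^e}{qn'}\le\frac{1-\pi_e}{\pi_e}\le4^{1/m}-1\le\frac3m .$$
Hence $D^e\le\delta_0:=\lfloor3qn'/m\rfloor=o(n)$. Such an environment agrees with the reference on at least $n-\delta_0$ of the $q$-valued weights. A union bound gives
$$\frac13\le N\binom n{\delta_0}q^{-(n-\delta_0)}=N\,q^{-(1-o(1))n}.\qquad∎$$

### Proof of Proposition 1

Let $N_0=\lceil2km+8k\log(2/\varepsilon)\rceil$. By the Chernoff bound, the first $N_0$ environments include at least $m$ matches, except with probability at most $\exp(-N_0/(8k))\le\varepsilon/2$. We identify these matches using $L$ further environments.

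The distances determine
$$K(e,f)=\sum_{j=2}^c\Big(\mathbf 1[w_j^e=w_j^f]-\frac1{|A_j|}\Big).$$
Fix $e\le N_0$, condition on $W^e$, and let $f>N_0$. The coordinates of $W^f$ are independent, so
$$\mathbb E[K(e,f)K(0,f)]=\sum_{j=2}^c\frac1{|A_j|}\Big(\mathbf 1[w_j^e=w_j^0]-\frac1{|A_j|}\Big)=\frac{K(e,0)}q+\Delta\Big(\mathbf 1[e\in G]-\frac1k\Big),$$
where $\Delta=1/k-1/q>0$. Since $K(e,0)$ is known, estimating this expectation with error below $\Delta/2$ decides whether $e\in G$.

Each of $K(e,f)$ and $K(0,f)$ is a sum of $n+1$ independent, centered variables bounded by one, so it has sub-Gaussian norm $O(\sqrt n)$. Their product has sub-exponential norm $O(n)$. Bernstein's inequality (Vershynin 2018, Lemma 2.7.7 and Corollary 2.8.3) shows that the average over $L$ values of $f$ deviates from its mean by $\Delta/2$ or more with probability at most $2\exp(-c_0L\Delta^2/n^2)$, for an absolute constant $c_0>0$.

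A union bound over $e\le N_0$ shows that $L=O(n^2\log(N_0/\varepsilon))$ classifies all $N_0$ environments correctly, except with probability $\varepsilon/2$. In total, $N_0+L=O(m+n^2\log(m/\varepsilon))$. The last claim follows from Lemma 1. ∎
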